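# The price of causality in discrete-time models of continuous-time systems with band-limited inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under band-limited excitation, the discrete-time equivalent of a continuous-time system is non-causal, and non-causal FIR models have been proposed to identify it. We determine how much in-band accuracy non-causality can buy at a given model order $n$. The system is any nonzero, stable, strictly proper, scalar rational system. The band edge lies strictly below the Nyquist frequency, and the model is not constrained outside the band. Let $\theta<\pi$ be the band edge in radians per sample and $r$ the relative degree. We prove that the best causal stable model has an error of exact order $\tan^n(\theta/4)/(n\log^{r+1}n)$, and that no non-causal FIR model of the same order has a better exponential rate. We then find the exact exponent when a given fraction of the poles may be non-causal. It increases strictly until the fraction reaches one half, where it is more than twice the causal exponent.

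## I. Introduction

The discrete-time description of a sampled system depends on how the input behaves between samples. González, Rojas and Hjalmarsson [1] showed that for a band-limited input this description is in general non-causal. They proposed least-squares and kernel-based estimators of non-causal finite impulse response (FIR) models. Relan and Schoukens [2] work instead with causal recursive models, and point out that an oversampled band-limited signal can be predicted arbitrarily well from its past. Both model classes can be made arbitrarily accurate on a band below the Nyquist frequency. What separates them is the order needed for a given accuracy, and neither work determines it.

When the poles of the model are unrestricted, the answer belongs to rational approximation theory. The optimal exponent was found by Gonchar [3] for Markov functions, and by Gonchar and Rakhmanov [4] for functions with branch points. The poles of optimal approximants are studied in [5]. These results do not cover a stability constraint. Such a constraint matters in practice: the discrete-time interpolants computed in [6] turn out to be unstable and must be projected onto stable models.

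The closest results with a stability constraint concern the order of contact at a single frequency. Dahlquist's first barrier [7] states that a zero-stable $n$-step integrator has order at most $n+2$, compared with $2n$ without stability. Iserles and Strang [8] proved related barriers for advection schemes. Here we prove a barrier on a whole frequency band, for every stable rational system, and for any allowed proportion of poles outside the unit circle.

For a band strictly below the Nyquist frequency, our contributions are the following.

- We find, up to constant factors, the least error of a model of order $n$ with a fixed number of non-causal poles. This includes causal stable models.
- We show that the FIR models of [1] cannot improve on the causal exponent, however their taps are chosen.
- We find the exact exponent when a fraction $\alpha$ of the poles may be non-causal. Only its unconstrained value, reached at $\alpha=1/2$, is given by the earlier theory.

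Several tools are borrowed. Pairing a bilinear transformation with a sign argument is Dahlquist's idea. Duality is a standard source of lower bounds in rational approximation; see, e.g., [9]. Our upper bounds use multipoint Padé approximants as in [3], and lead to a hyperbolic version of Lorentz's problem on incomplete polynomials [10]. The main new step is a test function that vanishes at about one point per non-causal pole and its mirror image, whatever the causal poles are.

Section II states the problem and Section III the results. Section IV evaluates the exponents, and Section V concludes. All proofs are in the Appendix.

## II. Preliminaries

Let $G(s)$ be a nonzero, strictly proper, real rational transfer function with relative degree $r$ and all poles in $\operatorname{Re}s<0$. The input has no spectral content above $\omega_B>0$, and the sampling period satisfies $h<\pi/\omega_B$, as in Section II of [1]. We write

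$$\theta=\omega_Bh\in(0,\pi),\qquad \tau=\tan(\theta/4)\in(0,1).$$

A *model* is a real rational function $F(z)$ with no poles on $|z|=1$. Its *order* is its number of poles on the Riemann sphere, counted with multiplicity. A pole is *non-causal* if it lies in $|z|>1$ or at infinity. Every model defines a stable two-sided convolution, which is causal exactly when there are no non-causal poles. Read as a forward recursion, a model with a finite non-causal pole is unstable.

The estimators of [1] return models

$$F(z)=h\sum_{k=-M_{nc}}^{M_c}\rho_kz^{-k}. \tag{1}$$

We take $M_{nc},M_c\ge0$. The order of (1) is then at most $M_{nc}+M_c$, and its non-causal poles are all at infinity.

The samples of the input and of the noiseless output are related through $G(i\omega)$ for $|\omega|\le\omega_B$. We therefore measure the error by

$$e_p(F)=\big\|F(e^{i\omega h})-G(i\omega)\big\|_{L^p},\qquad 1\le p\le\infty,$$

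with normalized Lebesgue measure on $[-\omega_B,\omega_B]$. For an input spectral density bounded above and away from zero on the band, $e_2^2$ is comparable to the mean-square simulation error.

**Problem 2.1.** Determine the behavior, as $n\to\infty$, of

$$E_{n,a}=\inf\{e_p(F):\ F\text{ has order at most }n\text{ and at most }a\text{ non-causal poles}\}.$$

All results hold for every $p\in[1,\infty]$, so $p$ is omitted from the notation.

*Remark 2.1.* A lower bound on $E_{n,a}$ applies to every identification method that returns such a model, for every record length and noise realization. Our upper bounds assert that good models exist, and their construction uses $G$.

## III. Limits on the in-band accuracy

### A. Causal models and models with few non-causal poles

**Theorem 3.1.** *Fix an integer $a\ge0$. There are $c,C>0$, depending on $G,h,\omega_B$ and $a$, such that for all large $n$,*

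$$\frac{c\,\tau^n}{n^{2a+1}(\log n)^{r+1}}\;\le\;E_{n,a}\;\le\;\frac{C\,\tau^n}{n^{2a+1}(\log n)^{r+1}}.$$

The case $a=0$ is the barrier for causal stable models. Apart from constants, the system enters only through its relative degree. Each additional non-causal pole gains a factor of order $n^2$.

### B. Non-causal FIR models

**Proposition 3.2.** *There are $c,\nu>0$, depending on $G,h$ and $\omega_B$, such that every model (1) with $n=M_{nc}+M_c\ge1$ satisfies*

$$e_p(F)\ge c\,n^{-\nu}\tau^n .$$

*If $G(i\pi/h)$ is not real, one can take $\nu=1/2$.*

No choice of kernel, hyperparameters or split between $M_{nc}$ and $M_c$ therefore gives a better exponent than causal recursive models. If $G(i\pi/h)$ is not real, the best causal stable model of order $n$ beats every model (1) of that order, by a factor of order at least $\sqrt n\,(\log n)^{r+1}$.

### C. The trade-off between causality and accuracy

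Let $K(k)$ be the complete elliptic integral of the first kind with modulus $k$. For $0\le t<\tau^2$, let $\lambda_t$ be the probability measure on $[t,\tau^2]$ with density proportional to

$$\big[(\eta-t)(\tau^2-\eta)(1-t\eta)(1-\tau^2\eta)\big]^{-1/2}.$$

With $k_t=(\tau^2-t)/(1-t\tau^2)$, put

$$m(t)=\frac\pi2\,\frac{K\big(\sqrt{1-k_t^2}\big)}{K(k_t)},\qquad q(t)=\int\log\frac1\eta\,d\lambda_t(\eta).$$

Define

$$\kappa(\alpha)=\inf_{0<t<\tau^2}\Big\{2\alpha\,m(t)+\big(\tfrac12-\alpha\big)q(t)\Big\},\qquad 0\le\alpha\le\tfrac12, \tag{2}$$

and set $\kappa(\alpha)=\kappa(1/2)$ for $1/2<\alpha\le1$.

**Theorem 3.3.** *If $0\le a_n\le n$ and $a_n/n\to\alpha$, then*

$$\lim_{n\to\infty}\frac1n\log E_{n,a_n}=-\kappa(\alpha).$$

*The function $\kappa$ does not depend on $G$. On $[0,1/2]$ it is continuous, concave and strictly increasing, with*

$$\kappa(0)=\log\cot\frac\theta4,\qquad \kappa(1/2)=\pi\,\frac{K(\cos(\theta/2))}{K(\sin(\theta/2))}>2\kappa(0).$$

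Thus a sequence of models that beats the causal exponent must have a positive fraction of non-causal poles. A sequence that attains the unconstrained exponent must have at least $n/2-o(n)$ of them. Read as forward recursions, near-optimal fits of high order are necessarily unstable or improper, although the system is stable.

*Remark 3.1.* Order is the only resource counted here. The models that attain our upper bounds may have multiple poles close to $z=-1$ and a very large gain outside the band. Proposition 3.2 therefore does not contradict the experiments of [1], whose inputs fill the whole Nyquist band. For such inputs our lower bounds hold on each smaller band, but we make no claim of sharpness.

## IV. Numerical values

The table evaluates the closed forms of Theorem 3.3 as asymptotic error reductions in decibels per unit of model order.

| $\theta$ | Causal stable (also a bound for non-causal FIR) | Half of the poles non-causal | Ratio |
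|---|---|---|---|
| $\pi/2$ | 7.66 | 27.29 | 3.6 |
| $2\pi/3$ | 4.77 | 21.33 | 4.5 |
| $0.9\pi$ | 1.37 | 13.25 | 9.7 |
| $0.99\pi$ | 0.136 | 7.74 | 57 |

As the guard band $\delta=\pi-\theta$ tends to zero,

$$\kappa(0)\sim\frac\delta2,\qquad \kappa(1/2)\sim\frac{\pi^2}{2\log(8/\delta)}.$$

The order needed per digit of accuracy thus grows like $1/\delta$ for causal models, and at least as fast for non-causal FIR models. For non-causal recursive models it grows only like $\log(1/\delta)$.

## V. Conclusions

We have determined the exact exponential trade-off between order, non-causality and in-band error for stable rational systems with a band strictly below the Nyquist frequency. Non-causality improves the exponent by a factor that exceeds two and is unbounded as the band widens. Non-causal FIR models obtain none of this improvement. The corresponding trade-off under a bound on the out-of-band gain is not addressed here.

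## Appendix

We rescale time so that $h=1$. Since $e_1\le e_p\le e_\infty$, lower bounds are proved for $e_1$ and upper bounds for $e_\infty$. The constants $c,C>0$ may change from line to line and never depend on $n$ or on the model.

Let $\mathbb D$ be the unit disc, $\mathbb T$ its boundary, and $\Omega=\{\xi\in\mathbb D:\operatorname{Re}\xi>0\}$. We write

$$\check\phi(\xi)=\phi(-\xi),\qquad b_\beta(\xi)=\frac{\xi-\beta}{1-\bar\beta\xi},\qquad \hat v(\zeta)=\int_{-\tau}^{\tau}\frac{v(\xi)}{\zeta-\xi}\,d\xi .$$

A Blaschke product is a finite product of factors $b_\beta$ with $\beta\in\mathbb D$.

### A. A change of variable

Define $Z=b_{-\tau}/b_\tau$. Equivalently,

$$\frac{Z(\xi)-1}{Z(\xi)+1}=\frac{\tan(\theta/2)}{2}\Big(\frac1\xi-\xi\Big).$$

The second form gives the following facts.

- $Z$ maps $\mathbb D$ conformally onto the complement of the arc $\{e^{i\omega}:|\omega|\le\theta\}$ in the sphere, and $Z(-1/\xi)=Z(\xi)$.
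- $\Omega$ corresponds to $|z|>1$, the left half-disc to $|z|<1$, and the lower half-disc to $\operatorname{Im}z>0$.
- $[-\tau,\tau]$ corresponds to the negative real axis, with $Z(-\tau)=0$, $Z(0)=-1$ and $Z(\tau)=\infty$.
- $Z(e^{i\varphi})=e^{i\omega}$, where $\tan(\omega/2)=-\tan(\theta/2)\sin\varphi$. Hence $|1+\xi^2|\,|d\xi|\le C|d\omega|$ on $\mathbb T$.

Put $f=G(\operatorname{Log}Z)$, using the principal logarithm. Let $s_1,\dots,s_d$ be the poles of $G$ with $|\operatorname{Im}s_j|\le\pi$, repeated by multiplicity. Let $\xi_j\in\mathbb D$ solve $Z(\xi_j)=e^{s_j}$, and put $D(\xi)=\prod_j(\xi-\xi_j)$. Then $D$ is real, $\operatorname{Re}\xi_j<0$ and $D(\pm\tau)\neq0$. The function $fD$ is bounded and holomorphic on $\overline{\mathbb D}\setminus[-\tau,\tau]$.

On $(-\tau,\tau)$, the function $\sigma=\log(-Z)$ is odd and increasing, and $|\sigma(\xi)|\sim\log(1/(\tau-|\xi|))$ at both ends. The boundary values of $f$ are $f(\xi\mp i0)=G(\sigma(\xi)\pm i\pi)$. Cauchy's formula therefore gives

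$$fD=\hat w+(\text{a function holomorphic on }\overline{\mathbb D}),\qquad w=\frac1\pi D\,J(\sigma), \tag{3}$$

where $J(\sigma)=\operatorname{Im}G(\sigma+i\pi)$.

The function $J$ is rational. If $G(s)\sim g_0s^{-r}$ at infinity, then $J(\sigma)\sim-\pi rg_0\sigma^{-r-1}$. Any real poles of $J$ are cancelled in $w$ by $D$. So $w$ is real-analytic on $(-\tau,\tau)$ and has finitely many zeros.

Write $w=\Pi w_0$, where $\Pi$ is a real polynomial with all zeros in $(-\tau,\tau)$ and $w_0>0$. Then $w_0$ is comparable to

$$\ell(\xi)=\Big(\log\frac2{\tau-|\xi|}\Big)^{-r-1}.$$

Define $\gamma$ on $(0,\tau)$ by $w_0/\check w_0=e^{2\xi\gamma}$. This function is bounded and has bounded variation. Indeed, it is analytic on $[0,\tau)$. Near $\tau$, the function $2\xi\gamma$ differs by an analytic term from $\log|J(\sigma)/J(-\sigma)|$, which is eventually monotone and tends to zero.

Finally, put

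$$W=(1+\xi^2)(\Pi\check\Pi)^2w_0,\qquad \Lambda=1+\sup|\gamma|.$$

Then $W\ge0$, and $W=e^{2\xi\gamma}\check W$ on $(0,\tau)$.

### B. Three lemmas

For a model $F$, let $B_F$ be the Blaschke product whose zeros are the preimages under $Z$ of the poles of $F$. It is real on the real axis and has no zeros on the imaginary axis. Its zeros in $\Omega$ correspond to the non-causal poles.

**Lemma A.1.** *If the Blaschke product $B$ is a multiple of $B_F$ and $\psi$ is holomorphic on $\overline{\mathbb D}$, then*

$$\Big|\int_{-\tau}^\tau WB\psi\,d\xi\Big|\le C\,e_1(F)\max_{\mathbb T}|\psi| .$$

*Proof.* Let $\phi=(1+\xi^2)\Pi\check\Pi^2B\psi$. Since $(F\circ Z)\phi$ is holomorphic on $\overline{\mathbb D}$, (3) gives

$$\frac1{2\pi i}\oint_{\mathbb T}(f-F\circ Z)D\phi\,d\xi=\int_{-\tau}^\tau w\phi\,d\xi=\int_{-\tau}^\tau WB\psi\,d\xi .$$

On $\mathbb T$ we have $|B|=1$ and $|1+\xi^2|\,|d\xi|\le C|d\omega|$, which bounds the left side as claimed. $\square$

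**Lemma A.2.** *Let $S$ be a real, strictly proper rational function with at most $N$ poles, all in $(-1,1)$, of which at most $a$ are positive. Then*

$$E_{N+d,a}\le C\max_{\mathbb T}|\hat w-S| .$$

*Proof.* By (3), the part of the Laurent series of $f$ on $\mathbb T$ with negative powers is $f_-=\hat w/D+R_0$. Here $R_0$ is real and strictly proper with denominator $D$. Since $f(-1/\zeta)=f(\zeta)$,

$$f(\zeta)=c_0+f_-(\zeta)+f_-(-1/\zeta)$$

for a real constant $c_0$.

Put $R=S/D+R_0$. The function $c_0+R(\zeta)+R(-1/\zeta)$ is invariant under $\zeta\mapsto-1/\zeta$, so it equals $F(Z(\zeta))$ for a real rational $F$. The poles of $F$ are the images of those of $R$. There are at most $N+d$ of them, at most $a$ are non-causal, and

$$e_\infty(F)\le 2\max_{\mathbb T}|(\hat w-S)/D| .$$

The only possible pole on the unit circle is $z=-1$. In the partial fraction expansion of $F$, move it to $-1+\varepsilon$. This changes $F$ on the arc by an amount that tends to zero with $\varepsilon$. $\square$

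**Lemma A.3.** *Let $v$ be real and integrable on $[-\tau,\tau]$. Let $B_0$ be a Blaschke product with real zeros and numerator $N_0$, and put $v_0=B_0v$.*

*(i) There is a real, strictly proper $S$ with denominator $N_0$ such that $|\hat v-S|\le C\int|v_0|$ on $\mathbb T$.*

*(ii) Suppose that $v_0$ has constant sign and is not almost everywhere zero. Let $\tilde B=P/Q$ be a Blaschke product of degree $k$ with real zeros. Let $P_0,P_1,\dots$ be the orthonormal polynomials for the weight $|v_0|/Q^2$. There is a real, strictly proper $S$ with denominator $N_0P_k$ such that $|\hat v-S|\le C\int\tilde B^2|v_0|$ on $\mathbb T$.*

*The constant $C$ depends only on $\tau$.*

*Proof.* The function

$$S_0(\zeta)=\int\frac{1-B_0(\xi)/B_0(\zeta)}{\zeta-\xi}\,v(\xi)\,d\xi$$

is strictly proper with denominator $N_0$, and $\hat v-S_0=\hat v_0/B_0$. This proves (i).

For (ii), assume $v_0\ge0$. The case $k=0$ is (i), so let $k\ge1$ and define

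$$S_1(\zeta)=\frac1{P_k(\zeta)^2}\int\frac{P_k(\zeta)^2Q(\xi)^2-P_k(\xi)^2Q(\zeta)^2}{\zeta-\xi}\,\frac{v_0(\xi)}{Q(\xi)^2}\,d\xi .$$

The integral is a polynomial in $\zeta$ of degree less than $2k$. By orthogonality, it vanishes at the zeros of $P_k$, which are simple. So $S_1$ is strictly proper with denominator $P_k$.

On $\mathbb T$ we have $|P|=|Q|$, and hence

$$|\hat v_0-S_1|(\zeta)=\Big|\frac{Q(\zeta)^2}{P_k(\zeta)^2}\int\frac{P_k^2v_0}{Q^2}\frac{d\xi}{\zeta-\xi}\Big|\le\frac{|P(\zeta)|^2}{(1-\tau)|P_k(\zeta)|^2}.$$

Expanding $P$ in the orthonormal basis gives

$$|P(\zeta)|^2\le\Big(\int\tilde B^2v_0\Big)\sum_{j\le k}|P_j(\zeta)|^2 .$$

Let $\mathbf T$ be the $k\times k$ Jacobi matrix, so that $\|\mathbf T\|\le\tau$. The three-term recurrence reads

$$(\zeta\mathbf I-\mathbf T)\big(P_0(\zeta),\dots,P_{k-1}(\zeta)\big)^\top=\big(0,\dots,0,t_kP_k(\zeta)\big)^\top,\qquad |t_k|\le\tau .$$

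Therefore $\sum_{j\le k}|P_j|^2\le C|P_k|^2$ on $\mathbb T$. Now take $S=S_0+S_1/B_0$. $\square$

### C. Proof of Theorem 3.1

Constants in this subsection may depend on $a$.

*Lower bound.* For $0<\xi<1$ and $\operatorname{Re}\beta<0$,

$$|b_\beta(\xi)|\ge\xi,\qquad |b_\beta(\xi)|\ge|b_\beta(-\xi)|. \tag{4}$$

These follow respectively from the identities

$$|\xi-\beta|^2-\xi^2|1-\bar\beta\xi|^2=|\beta|^2(1-\xi^4)-2\xi(1-\xi^2)\operatorname{Re}\beta,$$

$$1-|b_\beta(\xi)|^2=\frac{(1-\xi^2)(1-|\beta|^2)}{|1-\bar\beta\xi|^2}.$$

Write $B_F=B_cB_{nc}$, where $B_{nc}$ carries the zeros in $\Omega$. Apply Lemma A.1 with $\psi=B_{nc}\check B_{nc}^2e^{\Lambda\xi}$. The integrand is

$$I=We^{\Lambda\xi}B_c\,(B_{nc}\check B_{nc})^2.$$

On $(0,\tau)$, (4) gives $B_c\ge\xi^n$ and $|\check B_{nc}|\ge\xi^a$. It also gives $|\check I|\le e^{-2\xi}I$. For large $n$, it follows that

$$Ce_1(F)\ge\int_0^\tau(1-e^{-2\xi})I\,d\xi\ge\frac{c\,\tau^n}{(\log n)^{r+1}}\int_{\tau-2/n}^{\tau-1/n}B_{nc}^2\,d\xi .$$

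The modulus of $B_{nc}$ is at least $2^{-a}$ times that of a monic polynomial of degree at most $a$. By rescaling the interval, the last integral is at least $cn^{-2a-1}$.

*Upper bound.* Choose $\tau'\in(0,\tau)$ so that $w$ has no zeros in $[\tau',\tau)$. Split $w=v_1+v_2$, where $v_1$ is the restriction of $w$ to $[\tau',\tau]$. Put $j=n-d-3a-1$ and $B_0=\xi^jb_{-\tau}^{2a+1}$.

Lemma A.3(ii) with $\tilde B=b_\tau^a$ approximates $\hat v_1$ to within

$$C\int_{\tau'}^\tau\ell(\xi)\,\xi^j(\tau-\xi)^{2a}\,d\xi\le\frac{C\tau^j}{j^{2a+1}(\log j)^{r+1}}.$$

To obtain this inequality, use $\xi^j\le\tau^je^{-j(\tau-\xi)/\tau}$ and split the integral at $\tau-\xi=j^{-1/2}$.

Lemma A.3(i) approximates $\hat v_2$ to within

$$C\int_{-\tau}^{\tau'}|\xi|^j(\xi+\tau)^{2a+1}\,d\xi\le C\tau^jj^{-2a-2}.$$

The sum of the two approximants has denominator $N_0P_a$. This polynomial has degree $n-d$ and only $a$ positive zeros. Lemma A.2 completes the proof. $\square$

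### D. Proof of Proposition 3.2

Apply Lemma A.1 with $B=b_\tau^{M_{nc}}b_{-\tau}^{M_c}$ and $\psi=1$. On $(-\tau,\tau)$, the function $B$ has constant sign and $|B\check B|\ge(\tau^2-\xi^2)^n$. The inequality of arithmetic and geometric means gives

$$Ce_1(F)\ge2\int_0^\tau(W\check W)^{1/2}(\tau^2-\xi^2)^{n/2}\,d\xi .$$

Let $k$ be the order of the zero of $W$ at the origin. Integrating over $0<\xi<c/\sqrt n$ bounds the right side below by $c\tau^nn^{-(k+1)/2}$. If $G(i\pi)$ is not real, then $w(0)\neq0$ and $k=0$. $\square$

### E. Proof of Theorem 3.3

For a measure $\mu$ in $\mathbb D$, let $U^\mu(\eta)=-\int\log|b_\beta(\eta)|\,d\mu(\beta)$ be its Green potential. We use two classical facts.

1. The measure $\lambda_t$ is the Green equilibrium measure of $[t,\tau^2]$. Its potential equals the Grötzsch modulus $m(t)$ on this segment and is at most $m(t)$ in $\mathbb D$ [11, Sec. II.5], [12, Ch. II].
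2. Let $V_0:[0,\tau^2]\to[0,\infty]$ be continuous and finite except possibly at $0$. There are a probability measure $\mu$ on $[0,\tau^2]$ and a finite constant $c_*$ such that $U^\mu+V_0\ge c_*$ on $[0,\tau^2]$ outside a polar set, and $U^\mu+V_0\le c_*$ on the support of $\mu$ [11, Sec. II.5].

Note that $q(t)=U^{\lambda_t}(0)\le m(t)$, and that $U^{\lambda_t}\le q(t)$ on $(-1,0]$.

**Properties of $\kappa$.** Formula (2) is an infimum of affine functions of $\alpha$ with slopes $2m(t)-q(t)\ge m(0)>0$. So $\kappa$ is concave, strictly increasing and upper semicontinuous on $[0,1/2]$. A concave function on a closed interval is lower semicontinuous, so $\kappa$ is continuous.

Since $q(t)\ge\log\tau^{-2}$, with equality in the limit $t\to\tau^2$, we have $\kappa(0)=\log(1/\tau)$. Also $\kappa(1/2)=m(0)=q(0)>\log\tau^{-2}$. Landen's transformation, with $2\tau/(1+\tau^2)=\sin(\theta/2)$, gives the stated formula for $m(0)$.

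**Lower bound on the error.** Fix $t\in(0,\tau^2)$, on which constants may now depend, and write $m=m(t)$ and $q=q(t)$. For a function $\phi$ on $(0,\tau)$, put

$$\langle\phi\rangle=\int\phi(\sqrt\eta)\,d\lambda_t(\eta).$$

The density of $\lambda_t$ has only inverse square-root singularities. Hence $\langle|\log W|\rangle$ and $\langle|\log\check W|\rangle$ are finite, and Jensen's inequality gives

$$\log\int_0^\tau|\phi|\,d\xi\ge\langle\log|\phi|\rangle-C. \tag{5}$$

Since $b_\beta(\xi)b_\beta(-\xi)=-b_{\beta^2}(\xi^2)$, we also have

$$\langle\log|b_\beta\check b_\beta|\rangle=-U^{\lambda_t}(\beta^2)\ge\begin{cases}-m&\text{for all }\beta\in\mathbb D,\\-q&\text{if }\operatorname{Re}\beta=0.\end{cases} \tag{6}$$

Let $F$ have order at most $n$ and at most $a\le n$ non-causal poles, and put $B=B_F$. Lemma A.1 with $\psi=B$ gives

$$Ce_1(F)\ge2\int_0^\tau(W\check W)^{1/2}|B\check B|\,d\xi .$$

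By (5) and (6), $\log e_1(F)\ge-nm-C$. Letting $n\to\infty$ and then $t\to0$ gives the required bound for $\alpha\ge1/2$. For $\alpha<1/2$ it suffices to prove

$$\log e_1(F)\ge-2am-(n/2-a)q-C\sqrt n. \tag{7}$$

*Step 1: counting zeros.* On $\partial\Omega$ we have $|\check B|=|B|\ne0$. Let $\chi$ be holomorphic on $\overline\Omega$ with $|\chi|\le1$. By Rouché's theorem, $B+s\chi\check B$ has at most $a$ zeros in $\Omega$ for $0\le s<1$. By Hurwitz's theorem,

$$B+\chi\check B\ \text{ has at most $a$ zeros in $\Omega$, unless it vanishes identically.} \tag{8}$$

For constant $\chi$, the same argument gives at most $a$ zeros in the left half-disc and at most $n$ zeros in $\mathbb D$.

*Step 2: the larger of $|B|$ and $|\check B|$.* Let $V=\log\max(|B|,|\check B|)$. This function is even and vanishes on $\mathbb T$. It is the average over $\varphi\in[0,2\pi]$ of $\log|Y_\varphi|$, where $Y_\varphi=B+e^{i\varphi}\check B$.

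Apply the Poisson–Jensen formula to $Y_\varphi$, which vanishes identically for at most one value of $e^{i\varphi}$. After averaging over $\varphi$, the Poisson term is zero, because $V=0$ on $\mathbb T$. Thus $V$ is the average of $\sum_\beta\log|b_\beta|$, where $\beta$ runs over the zeros of $Y_\varphi$ in $\mathbb D$.

By Step 1 there are at most $n$ such zeros, and at most $2a$ lie off the imaginary axis. Using (6) and $0<q\le m$, we obtain

$$\langle V\rangle=\tfrac12\langle V+\check V\rangle\ge-am-(n/2-a)q. \tag{9}$$

*Step 3: few sign changes on average.* For $L\in\mathcal I=[\Lambda,\Lambda+\sqrt n]$, define on $(0,\tau)$

$$H_L=We^{L\xi}B+\check We^{-L\xi}\check B=We^{L\xi}\big[B+e^{-2\xi(L+\gamma)}\check B\big].$$

Let $N(L)$ be the number of distinct zeros of the bracket in $(0,\tau)$. Let $a_0\le a$ be the number of distinct common zeros of $B$ and $\check B$ there. On the open subset of $(0,\tau)$ where $B\check B<0$, put

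$$\phi(\xi)=\frac1{2\xi}\log\frac{-\check B(\xi)}{B(\xi)}.$$

The zeros of the bracket are the $a_0$ common zeros and the solutions of $\phi-\gamma=L$.

For $y>0$, apply (8) with $\chi=e^{-2y\xi}$. The function $B+\chi\check B$ is not identically zero, since $B/\check B$ is rational. So $\phi$ takes each positive value at most $a-a_0$ times.

If $\phi-\gamma\in\mathcal I$, then $1\le\phi\le2\Lambda+\sqrt n$. We apply Banach's indicatrix formula first to $\phi-\gamma$ and then to $\phi$:

$$\int_{\mathcal I}(N(L)-a_0)\,dL=\int_{\{\phi-\gamma\in\mathcal I\}}|\phi'-\gamma'|\,d\xi\le(a-a_0)(2\Lambda+\sqrt n)+\int_0^\tau|\gamma'|\,d\xi .$$

Since $a\le n$, the average of $N(L)$ over $\mathcal I$ is at most $a+C\sqrt n$.

*Step 4: the test function.* For almost every $L$, the number $N(L)$ is finite. Let $A_L$ be the Blaschke product with simple zeros at the squares of the points where the bracket changes sign. Then $H_L(\xi)A_L(\xi^2)$ has constant sign on $(0,\tau)$. Lemma A.1 with $\psi=e^{L\xi}A_L(\xi^2)$ gives

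$$Ce^Le_1(F)\ge\int_0^\tau|H_L(\xi)A_L(\xi^2)|\,d\xi .$$

By (5) and $U^{\lambda_t}\le m$,

$$\log e_1(F)\ge\langle\log|H_L|\rangle-N(L)m-C\sqrt n. \tag{10}$$

Fix $\xi\in[\sqrt t,\tau)$ at which neither term of $H_L$ vanishes. The two terms have equal moduli for exactly one real value $L=L_\xi$, and

$$|H_L|\ge\max\big(We^{L\xi}|B|,\ \check We^{-L\xi}|\check B|\big)\big(1-e^{-2\xi|L-L_\xi|}\big).$$

Moreover, $\int_{\mathbb R}\log(1-e^{-2\xi|s|})\,ds=-\pi^2/(6\xi)$. Hence the average of $\log|H_L(\xi)|$ over $\mathcal I$ is at least

$$V(\xi)+\log\min(W,\check W)(\xi)-C\sqrt n .$$

Average (10) over $\mathcal I$, and use (9) and Step 3. This proves (7).

**Upper bound on the error.** The case $\alpha=0$ follows from Theorem 3.1. The case $\alpha\ge1/2$ follows from the case $\alpha<1/2$, because $E_{n,a}$ is nonincreasing in $a$ and $\kappa$ is continuous. So let $0<\alpha<1/2$.

*Step 1: an extremal measure.* The second classical fact provides $\mu$ and $c_*$ such that

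$$\Phi(\eta)=2\alpha U^\mu(\eta)+\big(\tfrac12-\alpha\big)\log\frac1\eta$$

is at most $c_*$ on the support of $\mu$, and at least $c_*$ on $[0,\tau^2]$ outside a polar set. A segment is non-thin at each of its points [13, Sec. 3.8], so $\Phi\ge c_*$ on all of $[0,\tau^2]$.

In the coordinate $y=\operatorname{artanh}\eta$, the Green kernel on the real diameter is $\log\coth|y-y'|$. It is strictly convex and decreasing as a function of $|y-y'|$, and $\log(1/\eta)$ is the kernel with $y'=0$. Therefore $\Phi$ is strictly convex on any gap between points of the support, and strictly decreasing to the right of the support. It extends continuously to the adjoining support points, by monotone convergence.

Either situation would give points of $[0,\tau^2]$ with $\Phi<c_*$. So the support is an interval $[t,\tau^2]$. Since $\Phi$ is finite on it, $0<t<\tau^2$. Integrating the identity $\Phi=c_*$ against $\lambda_t$ gives

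$$c_*=2\alpha m(t)+\big(\tfrac12-\alpha\big)q(t)\ge\kappa(\alpha).$$

Choose Blaschke products $A_l$ of degree $l$, with zeros in $[t,\tau^2]$, whose normalized zero-counting measures converge weakly to $\mu$. Suppose that $l/n\to\alpha$ and $j/n\to\frac12-\alpha$. Lower semicontinuity of the kernel (the principle of descent), applied along maximizing points, gives

$$\limsup_{n\to\infty}\frac1n\log\max_{0\le\eta\le\tau^2}\eta^jA_l(\eta)^2\le-\kappa(\alpha). \tag{11}$$

*Step 2: keeping the poles on the causal side.* Fix $\tau_1\in(\tau,1)$. Let $B_*$ be the Blaschke product with the zeros of $\Pi\check\Pi^2$ and with $M$ further zeros at $\tau_1$. Then

$$wB_*=\text{const}\cdot(\Pi\check\Pi)^2\,\frac{w_0}{Q_*}\,b_{\tau_1}^M,$$

where $Q_*$ is a polynomial that is positive on $[-1,1]$ and independent of $M$. So $wB_*$ has constant sign on $(-\tau,\tau)$.

The function $\gamma$ is bounded, and $\log|b_{\tau_1}|$ has a strictly negative derivative on $[-\tau,\tau]$. We can therefore fix $M$ so large that

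$$|wB_*|(\xi)\le|wB_*|(-\xi),\qquad 0<\xi<\tau. \tag{12}$$

Let $d_*$ be the degree of $B_*$, and put

$$l=a_n-d_*,\qquad j=\lfloor(n-d-d_*)/2\rfloor-l .$$

Both are positive for large $n$. Apply Lemma A.3(ii) with $v=w$, $B_0=\xi^{2j}B_*$ and $\tilde B(\xi)=A_l(\xi^2)$. The denominator $Q$ of $\tilde B$ is even.

The zeros of $P_{2l}$ are the eigenvalues of the Jacobi matrix, which represents the quadratic form

$$P\mapsto\int\xi\,P(\xi)^2\,\frac{|B_0w|}{Q^2}\,d\xi$$

on polynomials of degree less than $2l$. By (12), this form is nonpositive on the $l$-dimensional subspace of even polynomials. Hence $P_{2l}$ has at most $l$ positive zeros.

The approximant thus has at most $2j+2l+d_*\le n-d$ poles, of which at most $l+d_*=a_n$ are positive. Lemmas A.2 and A.3 give

$$E_{n,a_n}\le C\max_{0\le\eta\le\tau^2}\eta^jA_l(\eta)^2 ,$$

and (11) completes the proof. $\square$
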